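# The Smoothed Complexity of Decision-Focused Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-focused clustering (DFC) serves $N$ linear optimization instances with $K$ shared decisions, which it computes by a Lloyd-type iteration. We determine when this iteration reaches a stable clustering in polynomially many steps on randomly perturbed costs. The answer depends on the corners of the feasible region. A class of regions defined by a modulus of roundness has polynomial smoothed complexity if and only if the modulus is of power type. The upper bound holds for all $K$ and all initializations, and it allows a discontinuous optimization oracle. The same analysis shows that adding an inverse-polynomial multiple of the k-means loss gives polynomial termination for every compact convex region. Without this term, DFC can take $2^{\Omega(K)}$ steps on i.i.d. samples from a Gaussian mixture, even when started from the optimal k-means partition. For shortest paths, its smoothed complexity is $2^{N^{\Omega(1)}}$ already with two clusters.

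## 1 Introduction

When many optimization instances must share a few decisions, it is natural to group them by the regret that sharing causes. Anonymous (2026) formalizes this as Decision-Focused Clustering. That paper shows that the problem is NP-hard and proposes an alternating algorithm: solve the downstream problem at each cluster mean, then move each instance to its best available decision. It proves that the objective values converge, but gives no bound on the number of iterations.

This number matters because one purpose of DFC is to save optimization work, and every iteration costs $K$ downstream solves. For k-means, fast termination has a standard explanation: exponentially long runs exist, but slight random perturbation of the data destroys them. In this paper, we determine when that explanation extends to DFC, and how to restore it when it fails.

**Why not stop early?** Stopping once the objective improves by less than $\varepsilon$ trivially gives $O(N/\varepsilon)$ iterations on bounded data. The output need not be stable, however: an instance may still prefer another cluster's decision. As in the k-means literature, we count the steps needed for exact stability. The stopping rule of Anonymous (2026), which tests whether the representatives have nearly stopped moving, does not avoid the difficulty. In our first lower bound, some representative moves by $\Omega(K^{-2})$ in each of exponentially many steps.

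We make the following contributions:

- We prove a polynomial smoothed bound for every feasible region with power-type roundness. No continuity of the optimal decision is required (Theorem 1).
- We show that a small k-means penalty extends this guarantee to all compact convex regions, using the same oracle (Theorem 2).
- We prove exponential lower bounds for polytopes and nonsmooth strongly convex sets under i.i.d. sampling, and a superpolynomial bound for shortest paths with $K=2$ (Theorems 3 and 4).
- We show that power type is necessary as well as sufficient (Theorem 5).

**Literature review.** The DFC objective is closely related to segmentation problems (Kleinberg et al., 2004) and stochastic $K$-adaptability (Buchheim & Pruente, 2019). Its algorithm is Bregman clustering (Banerjee et al., 2005) with a generator that is not strictly convex and may be nonsmooth.

Smoothed analysis is due to Spielman & Teng (2004). Vattani (2011) constructs exponential runs of k-means, and Arthur et al. (2011) prove that its smoothed complexity is polynomial. For regular Bregman divergences and a broader noise model, Manthey & Röglin (2013) obtain the bounds $\mathrm{poly}(N^{\sqrt K},1/\sigma)$ and $K^{Kd}\,\mathrm{poly}(N,1/\sigma)$.

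Our upper bound adapts three ideas of Arthur et al.: transition blueprints, separation of centers, and short epochs. Their argument recovers approximate bisectors from approximate centers. This is impossible for a discontinuous oracle, where nearby representatives can induce distant decisions. We replace that step with a covering bound for subdifferentials, based on the parametrization of Minty (1962). Carlier et al. (2024) give related estimates on the near-singularities of convex functions.

Our lower bounds use a chain of geometrically scaled gadgets, in the tradition of Vattani (2011) and Kaznatcheev et al. (2020). We place the scales in the decisions instead of the data, which makes the chain robust to noise. For shortest paths we also use random subset sums (Lueker, 1998; Becchetti et al., 2022). Michel & Scott (2024) used these to tune noise in a lower bound for 3-FLIP. Their long run depends on a choice of improving moves, whereas DFC is deterministic once initialized.

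## 2 Problem Setting

Let $d\ge2$ and $K\le N$, and let $\mathbb B$ be the closed Euclidean unit ball. For a compact convex $S\subset\mathbb R^d$, fix a measurable selection $w^*(c)\in\arg\min_{w\in S}c^\top w$. The decision loss is
$$\ell(\mu,c)=c^\top\big(w^*(\mu)-w^*(c)\big).$$

### 2.1 The DFC Iteration

Consider a partition of $c_1,\dots,c_N$ into at most $K$ labeled clusters, with means $\mu_j$. One *step* assigns each $c_i$ to a cluster minimizing $\ell(\mu_j,c_i)$ and then recomputes the means. Translating or rescaling $S$ does not affect the iteration.

We fix two conventions. Ties go to the smallest label. Empty clusters are discarded, as in Arthur et al. (2011), instead of being reseeded. Our lower bounds encounter neither ties nor empty clusters.

Let $T$ be the maximum, over all initial partitions, of the number of steps that change the partition.

### 2.2 The Smoothed Model

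An adversary chooses $S$ and $c_1^\circ,\dots,c_N^\circ\in\mathbb B$. The costs $c_i\sim\mathcal N(c_i^\circ,\sigma^2I)$ are then drawn independently, with $0<\sigma\le1$.

Following Beier & Vöcking (2006), a class of regions has *polynomial smoothed complexity* if $\mathbb E[T^\theta]\le(2Nd/\sigma)^C$ throughout the class, for some constants $\theta,C>0$. In that case $T\le\mathrm{poly}(N,d,1/\sigma,1/\delta)$ with probability at least $1-\delta$.

## 3 Polynomial Guarantees

At a corner of $S$, a whole cone of costs shares one optimal decision. The following condition excludes corners quantitatively.

**Assumption 1 (Power-type roundness).** *We have $S\subseteq\mathbb B$, and for some $\alpha\in(0,1]$ and $q\ge2$,*
$$\ell(\mu,c)\ge\alpha\,\mathrm{dist}(c,\mathbb R_+\mu)^q\qquad\text{for all }c\in\mathbb B,\ \mu\ne0.$$

For example, suppose that every boundary point of $S$ lies in a ball of radius $\rho$ contained in $S$. Then for $c\in\mathbb B$,
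$$\ell(\mu,c)\ge\rho\big(\|c\|-c^\top\mu/\|\mu\|\big)\ge\tfrac\rho2\,\mathrm{dist}(c,\mathbb R_+\mu)^2. \tag{1}$$
This covers rounded polytopes $P+\rho\mathbb B$, whose oracles are discontinuous. It also covers the level sets of smooth strongly convex functions considered by Anonymous (2026); see Appendix A.5.

Throughout, let $\theta=\min\{1,(d-1)/(2q)\}$.

**Theorem 1 (Round feasible regions).** *Under Assumption 1,*
$$\mathbb E[T^\theta]\le\Big(\frac{2Nd}{\alpha\sigma}\Big)^{C},$$
*where $C$ depends only on $q$. In particular, $\mathbb E[T]$ is polynomial when $d\ge2q+1$.*

For regions with corners, we modify the assignment rule to
$$j(i)\in\arg\min_j\ \big\{c_i^\top w^*(\mu_j)+\lambda\|c_i-\mu_j\|^2\big\}. \tag{2}$$
The representatives remain the cluster means, and all decisions remain in $S$.

**Theorem 2 (Arbitrary feasible regions).** *For every compact convex $S\subseteq\mathbb B$ and $\lambda\in(0,1]$, the iteration with rule (2) satisfies*
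$$\mathbb E\big[T^{\min\{1,(d-1)/4\}}\big]\le\Big(\frac{2Nd}{\lambda\sigma}\Big)^{C}$$
*for an absolute constant $C$.*

Rule (2) decreases the decision loss plus $\lambda$ times the k-means cost. Started from an optimal k-means partition, it therefore never returns a larger decision loss than that of the starting partition.

Both theorems follow from one result on Bregman iterations, Proposition 1 in Appendix A. In a step with little progress, the net cost vector entering a cluster is nearly parallel to the cluster mean. The moving instances thus reveal the direction of the representative, although not its decision. We show that the decisions consistent with this information admit a fractional cover of constant expected size. This permits a union bound over the moving instances alone.

## 4 Exponential Lower Bounds

Without roundness or regularization, neither random data nor an ideal k-means initialization guarantees fast termination.

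**Theorem 3 (Gaussian mixtures).** *There is an absolute constant $C$ such that the following holds for all large $n$, with $K=n+1$ and $d=3n+2$. There exist a polytope $S$ with at most $12n+1$ vertices, and a uniform mixture of $3n+1$ spherical Gaussians with means in $\mathbb B$ and standard deviation $\Theta(n^{-3})$, with this property.*

*Draw $N$ i.i.d. costs, where $Cn\log n\le N\le2^n$. With probability $1-o(1)$, DFC started from the optimal k-means partition takes at least $2^n$ steps. Some representative moves by $\Omega(n^{-2})$ in each of them.*

*The same conclusion holds for a strongly convex set that is an intersection of balls of radius $\mathrm{poly}(n)$.*

Thus strong convexity of $S$ alone does not give fast termination.

The polytope in Theorem 3 has exponentially close vertices. The next theorem shows that superpolynomial runs also occur on a standard $0/1$ polytope.

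**Theorem 4 (Shortest paths).** *For all large $n$, there are a directed series-parallel graph with $d=\Theta(n^{24})$ edges and $N=\Theta(n^{24})$ vectors $c_i^\circ\in\mathbb B$ with the following property. For its shortest-path problem, with $K=2$ and any $0<\sigma\le N^{-4}$,*
$$\mathbb P(T\ge2^n)\ge1-O(1/n).$$

Here the slow initial partition depends on the perturbed costs, as the definition of $T$ permits. The polynomial bounds of Section 3 hold for such initializations too. Both lower bounds are proved in Appendix B.

## 5 Characterization

Call $\omega:[0,1]\to\mathbb R_+$ a *modulus* if $\omega(0)=0$ and $\omega(t)/t^2$ is positive, nondecreasing and at most $1/8$ on $(0,1]$. Let $\mathcal S_\omega$ consist of all compact convex $S\subseteq\mathbb B$, in all dimensions $d\ge2$, such that
$$\ell(\mu,c)\ge\omega\big(\mathrm{dist}(c,\mathbb R_+\mu)\big)\qquad\text{for all }c\in\mathbb B,\ \mu\ne0.$$

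**Theorem 5 (Power type is necessary and sufficient).** *The class $\mathcal S_\omega$ has polynomial smoothed complexity if and only if there are $\alpha>0$ and $q<\infty$ with $\omega(t)\ge\alpha t^q$ for all $t\in[0,1]$.*

For necessity, we place the construction of Theorem 3 on a tiny cap of a ball; see Appendix B.4.

## 6 Conclusion

The smoothed running time of DFC is governed by the roundness of the feasible region. Corners can cause exponential runs that survive noise, and a small k-means penalty removes them for every region.

Our polynomial exponents are large, and in low dimension we bound only a fractional moment of $T$. Our upper bounds do not analyze the reseeding of empty clusters. We also leave open whether Theorem 4 holds from an efficiently computable initialization.

## A Proofs of the Polynomial Guarantees

Let $X\subseteq\mathbb B$ be compact and convex. Let $\phi$ be convex on $X$, with a measurable selection of subgradients $g(\mu)\in\mathbb B$. We analyze the iteration for the loss
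$$\ell(\mu,c)=\phi(c)-\phi(\mu)-g(\mu)^\top(c-\mu)$$
in two cases, with $\alpha\in(0,1]$ and $q\ge2$.

- **(A)** $X=\mathbb B$, $\phi(c)=-\min_{w\in S}c^\top w$, $g=-w^*$, and Assumption 1 holds.
- **(B)** $\ell(\mu,c)\ge\alpha\|c-\mu\|^q$ for all $\mu,c\in X$.

**Proposition 1.** *Let the $c_i$ be independent Gaussians with arbitrary means and covariance $\sigma^2I$, where $\sigma\le1$. Let $\Omega$ be the event that all of them lie in $X$, and put $Q=2Nd/(\alpha\sigma)$. In both cases, $\mathbb E[T^\theta\mathbf 1_\Omega]\le Q^C$, where $C$ depends only on $q$.*

In this appendix, $C$ denotes constants depending only on $q$, and all bad events are intersected with $\Omega$. We use two elementary facts repeatedly. A probability bound $x^m$ remains valid when the exponent $m$ is reduced. A Gaussian with covariance $s^2I$ lies within distance $r$ of a fixed affine subspace of codimension $k$ with probability at most $(r/s)^k$.

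### A.1 Structure of a Step

Put $c^+=c$ in case (A) and $c^+=(c,1)$ in case (B). In both cases,
$$\ell(\mu,c)\ge\alpha\,\mathrm{dist}(c^+,\mathbb R_+\mu^+)^q.$$
For a cluster $\mathcal C_j$, write $s_j=\sum_{i\in\mathcal C_j}c_i^+$, $u_j=s_j/\|s_j\|$ and $g_j=g(\mu_j)$. Note that $\|s_j\|\le2N$. Almost surely, distinct nonempty sets have linearly independent sums, and we assume this throughout.

The total loss lies in $[0,4N]$. With primes denoting values after a step, its decrease is
$$\sum_i\big[\ell(\mu_{j(i)},c_i)-\ell(\mu_{j'(i)},c_i)\big]+\sum_j|\mathcal C'_j|\,\ell(\mu_j,\mu_j'). \tag{3}$$
Every term is nonnegative, and every surviving cluster that changes contributes a positive term. Hence no partition repeats, and $T\le N^N$.

The function $\phi^*(g)=\max_{x\in X}\{g^\top x-\phi(x)\}$ is 1-Lipschitz. Define
$$\psi(g,g',c)=(g-g')^\top c-\phi^*(g)+\phi^*(g').$$
Then $\ell(\mu_b,c)-\ell(\mu_a,c)=\psi(g_a,g_b,c)=\nu_{ab}^\top c^+$ for a vector with $\|\nu_{ab}\|\le\sqrt2\|g_a-g_b\|\le3$. In case (A) this uses $\phi^*(g_j)=0$. Moreover,
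$$\alpha\big(\|u_a-u_b\|/2\big)^q\le\nu_{ab}^\top u_a\le2\|g_a-g_b\|. \tag{4}$$
Indeed, the middle term equals $\ell(\mu_b,u_a)$ in case (A). In case (B) it equals $\ell(\mu_b,\mu_a)/\|\mu_a^+\|$, where $\|\mu_a^+\|\ge1$. It is therefore at least $\alpha\,\mathrm{dist}(u_a,\mathbb R_+u_b)^q$, and unit vectors satisfy $\|u-u'\|\le2\,\mathrm{dist}(u,\mathbb R_+u')$.

Any two nonempty clusters produced by a step are weakly separated by a hyperplane through the origin in the space of the $c^+$. Its normal is the vector $\nu_{ab}$ used in that step. This vector is nonzero, since otherwise the tie rule would leave one of the two clusters empty.

Call a step *slow* if it is not the first step, changes the partition, discards no cluster, and decreases the loss by at most $\varepsilon$. Set
$$\eta=N(\varepsilon/\alpha)^{1/q},\qquad\delta=\varepsilon^{1/(2q(q+1))}.$$
By (3), a slow step satisfies
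$$\mathrm{dist}(s_j',\mathbb R_+s_j)\le\eta\ \text{ for all }j,\qquad|\psi(g_a,g_b,c_i)|\le\varepsilon\ \text{ if }i\text{ moves between }a\text{ and }b. \tag{5}$$
We may assume $\varepsilon\le Q^{-C_0}$ for a sufficiently large $C_0=C_0(q)$. Otherwise, all probability bounds below are trivial.

### A.2 Exceptional Instances

For a fixed set of $m\ge4d$ instances,
$$\mathbb P\big(\text{all lie in }X,\text{ and some unit }\nu\text{ has }|\nu^\top c_i^+|\le r\text{ for all of them}\big)\le(75r/\sigma^2)^{m/2}. \tag{6}$$
To see this, assume $r\le1/4$. The first $d$ coordinates of any such $\nu$ have norm at least $1/2$. Unit vectors with this property have an $r$-net of size at most $(3/r)^{d+1}\le(3/r)^{m/2}$. For a net point $\nu_0$, each event $|\nu_0^\top c_i^+|\le3r$ has probability at most $5r/\sigma$. A union bound gives (6).

Call cluster $a$ *crowded* if $\|u_a-u_b\|\le\delta$ for some $b\ne a$. Call instance $i$ *exceptional* if its cluster is crowded or $\|c_i\|\le\delta$. Let $M=\lceil24q(q+1)\rceil$.

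**Lemma 1.** *Except with probability $Q^C\varepsilon$, every partition produced by a step has at most $2M$ exceptional instances.*

*Proof.* The probability that $M$ instances have norm at most $\delta$ is at most $(N\delta/\sigma)^M\le Q^C\varepsilon$.

Suppose that the crowded clusters contain at least $M$ instances. The graph of $\delta$-close pairs on these clusters has no isolated vertex, so it has a spanning forest of nontrivial stars. Pair up the clusters within each star, omitting the smallest if their number is odd. This gives disjoint pairs $(A,B)$ with $\|u_A-u_B\|\le2\delta$, which together contain at least $2M/3$ instances.

Let a unit vector $\nu$ separate such a pair. Then $|\nu^\top u_A|,|\nu^\top u_B|\le2\delta$. The terms $\nu^\top c_i^+$ have one sign within each cluster, so $|\nu^\top c_i^+|\le4N\delta$ on $A\cup B$.

Fix disjoint sets $A,B$ of total size $m$. These two geometric conditions, with membership in $X$, hold with probability at most $(Q^C\delta^{1/8})^m$. For $m\ge4d$, this follows from (6). For $m<4d$, condition on $B$. The sum $\sum_{i\in A}c_i$ must lie within $4N\delta$ of a fixed line, and $d-1\ge m/8$.

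These events are independent for disjoint pairs, and there are at most $(2N^2)^m$ families of pairs of total size $m$. Summing over $m\ge2M/3$ gives $Q^C\delta^{M/12}\le Q^C\varepsilon$. ∎

The *transition graph* of a step has a vertex for each cluster and a directed edge for each moving instance. We *mark* the edges whose instances are exceptional before the step. By (4), the endpoints of an unmarked edge satisfy
$$\|g_a-g_b\|\ge2\kappa,\qquad\kappa:=\tfrac\alpha4(\delta/2)^q. \tag{7}$$

**Lemma 2.** *In a slow step, every edge incident to a vertex of degree one is marked.*

*Proof.* Suppose that $a$ has a single edge $i$, which is unmarked and joins it to $b$. Since $s_a'-s_a=\pm c_i^+$, (5) gives $\|c_i^+-tu_a\|\le\eta$ for some real $t$. Then $|t|\ge\delta-\eta$. By (4) and (5),
$$(\delta-\eta)\,\alpha(\delta/2)^q\le|t|\,\nu_{ab}^\top u_a\le\varepsilon+3\eta.$$
The left side is at least $Q^{-C}\varepsilon^{1/(2q)}$, and the right side is at most $Q^C\varepsilon^{1/q}$. This contradicts $\varepsilon\le Q^{-C_0}$. ∎

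### A.3 Steps That Move Many Instances

The following lemma replaces continuity of the oracle.

**Lemma 3 (Fractional covering of subdifferentials).** *Let $h:\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz. Let $r,s>0$ and $\zeta=d^{3/2}r/s$. There are measures $\pi_v$ on $\mathbb R^d$, indexed by $v\in\mathbb R^d$, such that:*

1. *$\pi_v(g+\zeta\mathbb B)\ge1$ whenever $g\in\partial h(y)$ and $\|y-v\|\le r$;*
2. *$\mathbb E\,\pi_V(\mathbb R^d)\le9$ whenever $V\sim\mathcal N(a,s^2I)$, for any $a$.*

*Proof.* Put $\tau=s/\sqrt d$, and define
$$p(z)=\arg\min_y\Big\{h(y)+\frac{\|y-z\|^2}{2\tau}\Big\},\qquad G(z)=\frac{z-p(z)}\tau\in\partial h(p(z)).$$
By monotonicity of $\partial h$, both $p$ and $\tau G$ are 1-Lipschitz. Take Lebesgue measure on $\{z:\|p(z)-v\|\le(d+1)r\}$ and divide it by $\mathrm{vol}(dr\mathbb B)$. Let $\pi_v$ be its image under $G$.

For the first claim, $z_0=y+\tau g$ satisfies $p(z_0)=y$ and $G(z_0)=g$. The ball $z_0+dr\mathbb B$ lies in the set above, and $G$ maps it into $g+\zeta\mathbb B$.

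For the second claim, let $f$ be the density of $V$. By Fubini's theorem,
$$\mathbb E\,\pi_V(\mathbb R^d)=\frac1{\mathrm{vol}(dr\mathbb B)}\int_{\|y\|\le(d+1)r}\int f(p(z)+y)\,dz\,dy.$$
Since $\|p(z)-z\|\le\tau$, we have $\|p(z)+y-a\|^2\ge(1-1/d)\|z+y-a\|^2-d\tau^2$. The inner integral is therefore at most $e^{1/2}(1-1/d)^{-d/2}\le2e^{1/2}$. The ratio of volumes is $(1+1/d)^d\le e$, and $2e^{3/2}<9$. ∎

Let $\chi_j\in\{0,\pm1\}^N$ be the signed incidence vector of vertex $j$ in the transition graph. Let $e_i$ be the $i$th unit vector.

**Lemma 4.** *Consider a connected component with $m>2$ edges. Suppose that at most $2M$ edges are marked, including all edges at vertices of degree one. Then there are a set $F$ of at least $m/14-2M$ unmarked edges, and a set $U$ consisting of all but at most one of their endpoints, such that $\{\chi_j\}_{j\in U}\cup\{e_i\}_{i\in F}$ is linearly independent.*

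*Proof.* Let $k$ be the number of vertices. If $m-k\ge m/12$, fix a rooted spanning tree. Let $F$ be the unmarked non-tree edges, and let $U$ be their endpoints other than the root. The vectors $\chi_j$, $j\in U$, are already independent on the tree edges.

Otherwise, let $D_3$ be the total degree of the vertices of degree at least three. At most $4M$ vertices have degree one, so
$$2(m-k)=\sum_j(\deg j-2)\ge D_3/3-4M.$$
Hence at least $m-D_3-2M\ge m/2-14M$ unmarked edges have both endpoints of degree two.

Each such edge forms a triple with its two neighboring edges, which are distinct because the component has $m>2$ edges. Every edge lies in at most three triples, so we can choose at least one seventh of the triples to be pairwise disjoint. Let $F$ be their middle edges and $U$ the endpoints of $F$. Each chosen triple supports three independent vectors of the family. ∎

**Lemma 5.** *There is an integer $M_1=M_1(q)$ such that, except with probability $Q^C\varepsilon$, every component of the transition graph of every slow step has fewer than $M_1d$ edges.*

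*Proof.* Exclude the event of Lemma 1, and consider a component with $m\ge M_1d$ edges. Put $v_j=\sum_i\chi_{ji}c_i$ and $n_j=\sum_i\chi_{ji}$. By (5), $s_j'-s_j$ is within $\eta$ of $t\mu_j^+$ for some real $t$.

We claim that there are a sign $\varsigma_j$ and a convex 1-Lipschitz function $h_j$, determined by $\chi_j$, such that
$$g_j\in\partial h_j(y)\quad\text{for some }y\text{ with }\|y-\varsigma_jv_j\|\le2\eta. \tag{8}$$
In case (A), take $h_j=\phi$, defined on all of $\mathbb R^d$, and $y=|t|\mu_j$. In case (B), we have $|t-n_j|\le\eta$, and so $\|v_j-n_j\mu_j\|\le2\eta$. Take
$$h_j(y)=\max_{g\in\mathbb B}\{g^\top y-|n_j|\phi^*(g)\},\qquad y=|n_j|\mu_j.$$
The maximum at this $y$ is attained by $g_j$, including when $n_j=0$. This proves (8).

A *blueprint* records the labeled component, its marks and the signs $\varsigma_j$. There are at most $(8N^3)^m$ blueprints with $m$ edges. Fix one that satisfies the conclusions of Lemmas 1 and 2, and choose $F$ and $U$ for it by Lemma 4. For large $M_1$, we have $|F|\ge m/15$.

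The matrix with rows $\{\chi_j\}_{j\in U}\cup\{e_i\}_{i\in F}$ is totally unimodular and has full row rank. It thus has a maximal square submatrix whose inverse has entries in $\{0,\pm1\}$, so its least singular value is at least $1/N$. Therefore the Gaussian vector
$$Y=\big((v_j)_{j\in U},(c_i)_{i\in F}\big)$$
has the law of $Y_0+(\sigma/N)Z$, with $Z$ standard Gaussian and independent of $Y_0$. Given $Y_0$, the blocks of $Y$ are independent spherical Gaussians.

For $j\in U$, let $\pi_j$ be the measure of Lemma 3 for $h_j$ at the point $\varsigma_jv_j$, with $r=2\eta$ and $s=\sigma/N$. Then $\varepsilon^{1/q}\le\zeta\le Q^C\varepsilon^{1/q}\le\kappa/2$. If $F$ has an endpoint outside $U$, give it Lebesgue measure on $2\mathbb B$ divided by $\mathrm{vol}(\zeta\mathbb B)$. This measure has mass $(2/\zeta)^d$.

Suppose that some slow step follows the blueprint. By (5) and (7), the integrand below equals one whenever $\|\tilde g_j-g_j\|\le\zeta$ for all $j$. By (8) and Lemma 3, that set has product measure at least one. Hence
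$$1\le\int\prod_{i=(a,b)\in F}\mathbf 1\big\{\|\tilde g_a-\tilde g_b\|\ge\kappa,\ |\psi(\tilde g_a,\tilde g_b,c_i)|\le5\zeta\big\}\prod_jd\pi_j(\tilde g_j).$$

The right side is a function of $Y$ alone. Take its expectation given $Y_0$, integrating over the $c_i$ first. For fixed $\tilde g$, each factor has expectation at most $5\zeta N/(\kappa\sigma)\le Q^C\varepsilon^{1/(2q)}$. The probability that some slow step follows the blueprint is therefore at most
$$(2/\zeta)^d\,9^{2m}\,\big(Q^C\varepsilon^{1/(2q)}\big)^{m/15}\le\big(Q^{C}\varepsilon^{1/(60q)}\big)^m,$$
provided $M_1\ge60$. Taking also $M_1\ge60q$, and summing over blueprints and over $m\ge M_1d$, gives $Q^C\varepsilon$. ∎

### A.4 Three Consecutive Steps

The next lemma adapts the epoch argument of Arthur et al. (2011).

**Lemma 6.** *If three consecutive steps change the partition and discard no cluster, then some cluster takes three distinct values as a set.*

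*Proof.* Suppose that each cluster takes at most two values. If instance $i$ enters or leaves a cluster, then that cluster's value is determined by whether it contains $i$.

If $i$ moves from $a$ to $b$ in the second or third step, it also moved in the preceding step. Otherwise, it would have compared the same values of $a$ and $b$ twice with opposite outcomes. Hence an instance that moves in the third step moves in all three. Let $j_0,j_1,j_2,j_3$ be its successive clusters.

Rank these clusters by the instance's preference for their values that do not contain it, breaking ties by label. Each move goes to the best cluster other than the current one. So $j_1$ is among the top two, and the instance then alternates between those two. Thus $j_3=j_1$.

Let $J$ be the set of clusters changed in the third step. Each of them also changed in the second step, and so returns to the value it had before the second step. The union of the clusters in $J$ is therefore unchanged by both steps. Identity (3), restricted to $J$, shows that their total loss strictly decreases in both steps. This contradicts their return to the same values. ∎

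*Proof of Proposition 1.* Suppose that three consecutive steps are slow, and exclude the event of Lemma 5. By Lemma 6, some cluster takes successive values $A_0,A_1,A_2$ that are all distinct. Denote their sums by $s_0,s_1,s_2$. The vectors
$$\chi=\mathbf 1_{A_1}-\mathbf 1_{A_0},\qquad\chi'=\mathbf 1_{A_2}-\mathbf 1_{A_1}$$
have supports smaller than $M_1d$. They are linearly independent, because no three vertices of a cube are collinear.

First suppose that $\|s_1\|<\sqrt\eta$. The cluster $A_1$ lies on one side of a hyperplane through the origin, so all its members are within $\sqrt\eta$ of that hyperplane. If $|A_1|\ge4d$, apply (6) to $4d$ of them. Otherwise, take a union bound over the sets of size below $4d$ whose sum has norm below $\sqrt\eta$. The total probability is at most $(Q^C\sqrt\eta)^d$.

Now suppose that $\|s_1\|\ge\sqrt\eta$. By (5), the unit vectors along $s_0$ and $s_1$ differ by at most $2\sqrt\eta$. Hence $v=\sum_i\chi_ic_i$ and $v'=\sum_i\chi_i'c_i$ lie within $4N\sqrt\eta$ of a common line through the origin. The shorter of them is then within $12N\sqrt\eta$ of the line spanned by the longer.

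The Gram determinant of $\chi,\chi'$ is a positive integer. So each of $v,v'$, given the other, is a spherical Gaussian with variance at least $\sigma^2/N$. There are at most $(2N+1)^{2M_1d}$ pairs $(\chi,\chi')$, and so this case has probability at most $(Q^C\sqrt\eta)^{d-1}$.

Reducing the exponents to $\min\{d-1,2q\}$, we find that three consecutive slow steps occur with probability at most $Q^C\varepsilon^\theta$. At most $N+4N/\varepsilon$ partition-changing steps are not slow. Hence, for all $\varepsilon\in(0,1]$,
$$\mathbb P\big(\Omega\cap\{T>20N/\varepsilon\}\big)\le Q^C\varepsilon^\theta.$$
Integrating this tail up to $N^N$ proves the proposition. ∎

### A.5 Consequences for DFC

*Proof of Theorems 1 and 2.* Let $R=1+\sqrt d+2N$. All costs lie in $R\mathbb B$ except with probability $Ne^{-2N^2}\le N^{-N}$. The bound $T\le N^N$ from (3) holds almost surely in both settings, so the exceptional event contributes at most one to the moment.

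For Theorem 1, divide the costs by $R$ and apply case (A), with noise level $\sigma/R$.

For Theorem 2, rule (2) is the iteration for $\phi(c)=-\min_{w\in S}c^\top w+\lambda\|c\|^2$. On $\mathbb B$, the function $x\mapsto\phi(Rx)/(3R^2)$ has selected subgradients of norm at most one. It satisfies case (B) with $q=2$ and $\alpha=\lambda/3$. ∎

**Level sets.** Let $S=\{f\le r\}$, where $f$ is $m$-strongly convex and $L$-smooth, and let $\Delta=r-\min f>0$. At a boundary point $w$, smoothness shows that $S$ contains the ball with center $w-\nabla f(w)/L$ and radius $\|\nabla f(w)\|/L$. Strong convexity gives $\|\nabla f(w)\|\ge\sqrt{2m\Delta}$, and places $S$ in a ball of radius $\sqrt{2\Delta/m}$. After normalization, (1) yields Assumption 1 with $q=2$ and $\alpha=m/(2L)$.

## B Proofs of the Lower Bounds

In this appendix we work with rewards $x_i=-c_i$, so that clusters and instances both maximize.

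### B.1 A Counter

Let $\Gamma$ be the 4-periodic Gray code $00,01,11,10$. Call integers $p_0=0,p_1,\dots,p_n$ *legal* if every slack $r_j=p_j-2p_{j-1}$ lies in $\{0,1,2\}$.

The counter has $2n$ bits, and its $j$th *pair* is $\Gamma(p_j)$ for $1\le j\le n$. Stage $j$ reads the pattern $z^j=(\Gamma(p_{j-1}),\Gamma(p_j))$. There are twelve patterns whose slack modulo 4 lies in $\{0,1,2\}$. For each such pattern $y$, with slack $r(y)$, assign a number $f_{y,k}$ to each of its four positions:

- If $r(y)\le1$, the position changed by incrementing $p_j$ gets $1$.
- If $r(y)=2$, the position changed by incrementing $p_{j-1}$ gets $-5$.
- The other three positions get $-12$.

On $\{0,1\}^4$, define
$$A_y(z)=2r(y)+\sum_kf_{y,k}|z_k-y_k|.$$
This is an affine function, bounded by $48$ in absolute value. Let $b_y=A_y(0)$. Let $a_{j,y,k}$ be the coefficient of counter bit $k$ in $A_y$ at stage $j$, and set it to zero if stage $j$ does not read that bit. Define
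$$H_k=\sum_{j=1}^n6^{-j}a_{j,z^j,k}.$$

**Lemma 7.** *In every legal state, $A_y(z^j)\le A_{z^j}(z^j)-1$ for $y\ne z^j$, and $|H_k|\ge6^{-j-1}$ for $k$ in pair $j$. Starting from zero, simultaneously setting each bit to $\mathbf 1\{H_k>0\}$ preserves legality and changes the state in each of the first $2^n$ rounds.*

*Proof.* Suppose that $z^j$ differs from $y$ only in the distinguished position of $y$. Then the slack either rises by one or falls from $2$ to $0$. In both cases $A_y(z^j)=2r(z^j)-1$. For any other $z^j\neq y$, we have $A_y(z^j)\le4+1-12<-1$. Since $A_{z^j}(z^j)=2r(z^j)\ge0$, the first claim follows.

For $j<n$, a bit $k$ in pair $j$ flips exactly when $6f_{z^j,k}+f_{z^{j+1},k}>0$. This number lies in $\{1,-6,-77,-84\}$, and its absolute value is $6^{j+1}|H_k|$. For $j=n$, the second term is absent. This gives the bound on $|H_k|$.

It also shows that $p_j$ increases by one exactly when $r_j\le1$ and either $j=n$ or $r_{j+1}=2$. Otherwise $p_j$ is unchanged. These updates preserve legality. If some slack is at most one, then $p_j$ increases for the largest such $j$. So the counter stops only when all slacks equal two, which requires $p_n=2^{n+1}-2\ge2^n$. ∎

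### B.2 Gaussian Mixtures

*Proof of Theorem 3.* We use $D=3n+1$ *types*: the $2n$ bits and $n+1$ anchors. For now, each type is represented by its unit vector in $\mathbb R^D$. Add a stage $n+1$ with a single pattern whose coefficients are all zero.

For each stage $j$ and pattern $y$, let the decision $w_{j,y}$ be $6^{-j}$ times the following vector.

| Type | Entry |
|---|---|
| bit $k$ in pair $j$ | $20+a_{j,y,k}$ |
| bit $k$ in pair $j-1$ | $120-a_{j,y,k}$ |
| anchor $j$ | $100+b_y+\sum_{k\in\text{pair }j-1}a_{j,y,k}$ |
| any other type | $-1000$ |

Pairs $0$ and $n+1$ contain no types. The entries in the first three rows lie in $[8,148]$. Let $S$ be the convex hull of these decisions.

We encode a legal state as a partition. Anchor $j$ belongs to cluster $j$. A bit in pair $j$ belongs to cluster $j$ if it equals $1$, and to cluster $j+1$ otherwise.

*Simulation.* Under $w_{j,y}$, cluster $j$ has positive total reward, equal to $6^{-j}A_y(z^j)$ plus a term independent of $y$. Under a decision of another stage $j'$, its reward is at most $6^{-j'}(-1000+4\cdot148)$. By Lemma 7, cluster $j$ chooses $w_{j,z^j}$.

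Each anchor then has positive reward only in its own cluster. A bit $k$ in pair $j$ has positive reward only in clusters $j$ and $j+1$, and the difference between these rewards is $H_k$. Thus one DFC step performs one round of the counter.

*Robustness.* Each of these comparisons, between decisions of stages $j$ and $j'$, is won by a margin of at least $6^{-\min(j,j')-1}$. The two decisions differ by at most $2000\cdot6^{-\min(j,j')}$ in the maximum norm. So at least half of every margin survives when type vectors and cluster sums are perturbed by at most $1/24000$ in $\ell_1$.

Append one coordinate, in which all decisions are zero. In this coordinate, give each type the value $20Dj$, where $j$ is its cluster in the zero state. Sample types uniformly, and add Gaussian noise of standard deviation $10^{-6}/(3d)$.

By Gaussian concentration and Chernoff bounds, two events hold with probability $1-o(1)$. Every noise vector has $\ell_1$ norm at most $10^{-6}$, and every type occurs $(1\pm10^{-6})N/D$ times. A cluster contains at most five types. Its sum, multiplied by $D/N$, is therefore within $2\cdot10^{-5}$ in $\ell_1$ of the ideal sum on the first $D$ coordinates. Hence the simulation is unaffected. In every step some type changes cluster, which moves a mean by at least $1/6$.

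*Initialization.* The $K$ groups of the zero state have diameter at most $2$, size at least $N/(2D)$, and mutual distance at least $20D-1$. The optimal k-means cost is at most $4N$. So each group has an optimal center within $\sqrt{8D}+2$ of all its members. Since $20D-1>2(\sqrt{8D}+2)$, these centers are distinct and induce exactly the groups.

Dividing all rewards by $1+20DK=\Theta(n^2)$ gives the stated normalization.

*The strongly convex version.* Let $S'$ be the intersection of all balls of radius $\rho$ that contain $S$. Consider a cluster in the run, with unit reward direction $u$ and chosen decision $w$. For a sufficiently large $\rho=\mathrm{poly}(n)$, the margins above give
$$\|w-w'\|^2\le2\rho\,u^\top(w-w')$$
for every vertex $w'$ of $S$. Thus the ball of radius $\rho$ centered at $w-\rho u$ contains $S$, and hence $S'$. So $w$ is also the unique maximizer over $S'$, and the run is unchanged. ∎

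### B.3 Shortest Paths

We need a form of the random subset-sum phenomenon, which we prove by the standard second-moment method.

**Lemma 8.** *Let $y\in\mathbb R^m$ and $\varepsilon\in(0,1]$. Let $B\ge\max\{2,(\|y\|+\sqrt m)^2,m\log_2(1/\varepsilon)\}$ be an integer. Take $B$ blocks of $B^3$ standard Gaussian vectors in $\mathbb R^m$, all independent. With probability at least $1-5/B$, one can select a vector from each block so that their sum is within $\varepsilon$ of $y$ in every coordinate.*

*Proof.* Let $Z$ count the successful selections. Each selection succeeds with probability
$$p\ge e^{-1/2}(2\varepsilon)^m(2\pi B)^{-m/2}\ge B^{-2B}/2,$$
so $\mathbb EZ=B^{3B}p\ge B$.

Disjoint selections are independent. Suppose that two selections agree in $k$ blocks, where $1\le k<B$. Given the vectors of the first, the second succeeds with probability at most
$$(2\varepsilon)^m\big(2\pi(B-k)\big)^{-m/2}\le2p\Big(\frac B{B-k}\Big)^{m/2}\le2pB^k.$$
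The last inequality uses $m/2\le B-1$ and the convexity bound $\log\frac B{B-k}\le\frac k{B-1}\log B$. At most a fraction $B^{-2k}$ of all pairs agree in $k$ blocks. Therefore
$$\frac{\mathrm{Var}\,Z}{(\mathbb EZ)^2}\le\frac1B+2\sum_{k\ge1}B^{-k}\le\frac5B,$$
and Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 4.* Put $B_1=6n^2$ and $B_2=n^6$. The graph has two branches from source to sink.

The *main branch* is an edge $e_*$ followed by $n$ stages in series. Stage $j$ has twelve parallel routes $(j,y)$, one for each pattern. A route is a series of $B_1$ bundles, each with $B_1^3$ parallel edges.

The instances are $2n$ bits, two anchors, and the members of two kinds of blocks. Each bundle of the main branch has a *steering block*, with one member per edge. There are also $B_2$ *trimming blocks*, with $B_2^3$ members each.

The *side branch* is a series of bundles, one per block. Each has one *latch edge* per member of that block.

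The unperturbed rewards are zero, with these exceptions:

- Anchors 1 and 2 have rewards $4N$ and $-4N$ on $e_*$.
- Each block member has reward $-1$ on $e_*$ and $-2$ on its latch edge.
- Each steering member also has reward $1$ on its edge of the main branch.

We first use noise of standard deviation $s\le1/(nNd)$. By Markov's inequality, the absolute values of all noise entries sum to less than one, except with probability $1/n$.

*Only the bits move.* Select one member of each block. Let cluster 1 contain anchor 1, the selected members, and the bits equal to $1$. Let cluster 2 contain the rest.

Without noise, cluster 1 chooses the main branch and uses only selected edges within its routes. Cluster 2 chooses the side branch, through the latch edges of the selected members. A selected member earns at least $-1$ in cluster 1 and earns $-2$ in cluster 2. An unselected member earns $-1$ and $0$, respectively. The anchors also prefer their own clusters. All these comparisons have margin at least one, so they survive the noise.

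It remains to describe the choice of routes and the moves of the bits. Define three quantities, each divided by $s$:

- $\gamma_{j,y,k}$ is the total noise of bit $k$ on the selected edges of route $(j,y)$.
- $\beta_{j,y}$ is the total noise of anchor 1 and all selected members on those edges.
- $\kappa_k$ is the noise of bit $k$ on $e_*$, minus its total noise on the selected latch edges.

Write $z_k$ for the current value of bit $k$. In stage $j$, cluster 1 chooses the route $y_j$ that maximizes $\beta_{j,y}+\sum_kz_k\gamma_{j,y,k}$. Bit $k$ then prefers cluster 1 exactly when $\kappa_k+\sum_j\gamma_{j,y_j,k}>0$. By the margins in Lemma 7, DFC simulates the counter for large $n$, provided that
$$|\gamma_{j,y,k}-6^{-j}a_{j,y,k}|\le8^{-n},\qquad|\beta_{j,y}-6^{-j}b_y|\le8^{-n},\qquad|\kappa_k|\le8^{-n}. \tag{9}$$

*Selecting the steering members.* For each route, apply Lemma 8 in dimension $2n$ to the normalized noise of the bits on its edges. The target has norm at most $4$. This achieves the first condition of (9) on all $12n$ routes, except with probability $10/n$. Choose the selection as a function of the bits' noise on route edges alone, and condition on that noise.

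*Selecting the trimming members.* Each trimming member would contribute a vector in $\mathbb R^{14n}$ to
$$\big((\beta_{j,y}/\sqrt{B_1})_{j,y},\ (\kappa_k)_k\big).$$
This vector comes from the member's own noise on the selected route edges, and from the bits' noise on its latch edge. These vectors are independent standard Gaussians.

They are also independent of the remaining contributions, which are centered and have variance at most $12nB_1+1$ per coordinate. The target for their sum thus has expected squared norm $O(n^4)$. Its squared norm is at most $n^5$, except with probability $O(1/n)$. Lemma 8, with $B=B_2$ and accuracy $8^{-n}/\sqrt{B_1}$, now gives the other two conditions of (9).

Starting with all bits in cluster 2 therefore gives $T\ge2^n$. Finally, divide all rewards by $4N$, so that the unperturbed vectors lie in $\mathbb B$. Since $d\le2N$, every $\sigma\le N^{-4}$ corresponds to an admissible $s=4N\sigma$. ∎

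### B.4 Necessity of Power Type

*Proof of Theorem 5.* Sufficiency is Theorem 1. For necessity, suppose that $\omega$ has no power lower bound, and fix $q\ge8$. There are arbitrarily small $t$ with $\omega(t)\le t^q$. For such a $t$, put
$$\beta=t^2/400,\qquad\rho=2\omega(t)/t^2\le2t^{q-2},\qquad n=\lfloor(q-7)\log_7(1/t)\rfloor.$$
We take $t$ small, so that $\rho\le\beta$ and $n$ is large.

Let $P$ be the polytope of Theorem 3, translated to contain the origin and scaled into $\mathbb B$. Take one perturbed instance $x_i$ of each type, normalized as in that theorem. With probability $1-o(1)$, we have $\|x_i\|\le2$, DFC simulates the counter from the zero state, and all assignment margins are at least $7^{-n}$.

Add a new coordinate direction $e_0$, and define
$$S=\mathrm{conv}\big(\tfrac12\mathbb B\cup\{(\tfrac12+\beta)e_0\}\big)+\beta P+\rho\mathbb B.$$

*The set $S$ belongs to $\mathcal S_\omega$.* Let $u$ be a unit reward direction with maximizer $w$. Let $x\in\mathbb B$ and $r=\mathrm{dist}(x,\mathbb R_+u)$.

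Losses add under Minkowski sums. So for $r\le t$, inequality (1) for the last summand shows that the loss is at least $\rho r^2/2\ge\omega(r)$.

For $r\ge t$, we use $\frac12\mathbb B\subseteq S\subseteq(\frac12+3\beta)\mathbb B$. These inclusions give $\frac12\le u^\top w\le\frac12+3\beta$. They also bound the component of $w$ orthogonal to $u$ by $2\sqrt\beta$. Hence the loss is at least
$$\tfrac12\big(\|x\|-x^\top u\big)-3\beta-2\sqrt\beta\,r\ge r^2\Big(\frac14-\frac3{400}-\frac1{10}\Big)\ge\frac{r^2}8\ge\omega(r).$$

*The run survives.* Use the rewards $\frac12e_0+t^2x_i$, and add independent noise in the new coordinate so that all coordinates have the same standard deviation $\sigma=\Theta(t^2n^{-3})$. With probability $1-o(1)$, all instances lie in $\mathbb B$, and all cluster means make an angle $O(t^2)$ with $e_0$. This angle is much smaller than $\sqrt\beta$, so every cluster chooses the apex $(\frac12+\beta)e_0$ in the first summand of $S$.

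In the second summand, each cluster makes the same choice as before. This gives assignment margins of at least $\beta t^27^{-n}\ge t^{q-3}/400$. The last summand changes any comparison by at most $2\rho\le4t^{q-2}$, which is smaller when $t$ is small.

Therefore, with probability $1-o(1)$,
$$T\ge2^n\ge\tfrac12\,t^{-(q-7)/3},\qquad\text{while}\qquad 2Nd/\sigma=O(n^5t^{-2})\le t^{-3}.$$
Since $q$ is arbitrary, no constants $\theta,C>0$ satisfy $\mathbb E[T^\theta]\le(2Nd/\sigma)^C$ on all of $\mathcal S_\omega$. ∎
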